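# Sensor Placement and the Memory of Delay Closures for the One-Dimensional Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much additional sensors can shorten a delay closure for the one-dimensional heat equation with constant diffusivity. The answer is a constant $\rho(X)\in[1/q,1]$, given by an extremal problem on $\mathbb Z^q$ in terms of the $q$ sensor locations $X$. For almost every $X$, the shortest exact closure of the backward Euler scheme on $N$ grid points has $(\rho(X)+o(1))N$ delays. For the continuous equation and almost every $X$, the same constant gives a sharp threshold for autonomous prediction from readings with small sensor errors. With a fixed number of burn-in steps and sampling interval $\tau\to0$, the threshold is $\rho(X)/(2\sqrt\tau)$ delays. Below it every predictor fails, linear or not, and above it a stable least-squares recurrence succeeds. The ideal value $1/q$ is attained, but for $q\ge2$ only on a closed nowhere dense set of placements. Random placements lose a factor asymptotic to $\frac12\log q$.

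## 1. Introduction

A delay closure replaces knowledge of the full state by the history of a few observations. Its cost depends on the number of sensors and the number of delays, and it is natural to trade one for the other. Since $q$ sensors record $q$ numbers at each step, one may hope that they divide the required memory by $q$.

Liu and Xiu [10] identify the minimal order of a closed differential equation for a linear vector observable through the stabilization of a block Krylov sequence. For the discretized heat equation, Han, Xiu, and Zikatanov [8] obtain an exact sampled-time closure with at most $N$ delays, where $N$ is the state dimension. They also bound the one-step defect of a shorter closure after $s$ burn-in steps of length $\tau$. In one dimension, their spectral cutoff for tolerance $\varepsilon$ is of order $(\log(1/\varepsilon)/(s\tau))^{1/2}$. They formulate a least-squares closure with matrix coefficients for $q$ sensors, but their estimates concern a single sensor.

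This paper asks how far several sensors can improve these results in one dimension with constant diffusivity. We attach a constant $\rho(X)$ to each placement $X$. When the locations and the interval length are rationally independent, the exact closure of the backward Euler scheme has order $(\rho(X)+o(1))N$. For the same placements, approximate prediction of the continuous equation from $r\gg1$ delays becomes possible when
$$
2\sqrt{\tau r(r+2s-1)}
$$
crosses $\rho(X)$. The lower bound in the second result covers nonlinear predictors. It assumes that they tolerate sensor errors of a specified form, which may be exponentially small in $r$.

The hoped-for factor $q$ turns out to be exceptional. Sensors at the midpoints of $q$ equal cells achieve it. For $q\geq2$, however, $\rho(X)>1/q$ on an open dense set, and the obstruction is arithmetic. It occurs even for nearly evenly spaced sensors.

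The proofs pass from heat to waves by the classical transmutation formula; see [11] for its use in control. The closest work on the wave side is that of Horváth [9]. He studies the minimal control time of a string forced at two interior points and reduces it to the ranks of sparse matrices. Avdonin and Tucsnak [1] find sharp times for two strings controlled from a common endpoint. Parlangeli and Notarstefano [12] characterize the node sets from which a path graph is observable, and Reza and Faraji [13] study the exchange of sensors for history in general systems.

Several ideas are borrowed. The comparison of volume with boundary in Section 3 is familiar from percolation [3], and related counts occur for systems of interval isometries [7]. Open dense stability regions around rational parameters also arise in Novikov's problem on plane sections of periodic surfaces [5]. The Blaschke products in Section 5 are standard tools for Müntz polynomials [2].

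Section 2 fixes the notation, and Section 3 studies $\rho$. Sections 4 and 5 treat exact and approximate closure. Section 6 gives examples.

## 2. Problem Setup

We use the boundary conditions of the experiments in [8]:
$$
u_t=u_{xx},\qquad u(0,t)=u_x(1,t)=0,\qquad u(\cdot,0)=f\in L^2(0,1). \tag{2.1}
$$
The eigenvalues and eigenfunctions are $\lambda_j=\xi_j^2$ and $\varphi_j(x)=\sqrt2\sin\xi_jx$, where $\xi_j=(j-\frac12)\pi$. A placement $X=(x_1,\dots,x_q)\in[0,1]^q$ defines the observable $y(t)=(u(x_i,t))_{i=1}^q$.

We call $X$ *visible* if $\varphi_j(x_i)\neq0$ for all $i,j$. This is the visibility assumption of [8], imposed on every sensor and every mode. We call $X$ *generic* if $1,x_1,\dots,x_q$ are linearly independent over $\mathbb Q$. Almost every placement is generic, and generic placements are visible. The midpoint placement $X^{\rm mid}$, given by $x_i=(i-\frac12)/q$, is also visible.

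Every initial profile is extended to $\mathbb R$ by $f(-z)=-f(z)$ and $f(z+2)=-f(z)$. We refer to the second property as antiperiodicity, and call a profile continuous if its extension is. The *wave trace* $w=(w_i)$ of $f$ is
$$
w_i(\sigma)=\frac{f(x_i+\sigma)+f(x_i-\sigma)}2=\sum_j\langle f,\varphi_j\rangle\varphi_j(x_i)\cos\xi_j\sigma. \tag{2.2}
$$
It is even and antiperiodic. If $X$ is visible, then $w_i\equiv0$ only for $f=0$. The heat observable is
$$
y(t)=\int_{\mathbb R}K_t(\sigma)w(\sigma)\,d\sigma,\qquad K_t(\sigma)=(4\pi t)^{-1/2}e^{-\sigma^2/(4t)}. \tag{2.3}
$$

We write $|z|_*=\operatorname{dist}(z,2\mathbb Z)$. Positive constants $c,C$ may change from line to line. They depend only on $X$ and on the fixed radii $a,b$ in each argument.

## 3. Memory Constant of a Placement

Identify each edge of the lattice $\mathbb Z^q$ with its midpoint $p$. For a finite nonempty set $\Lambda\subset\mathbb Z^q$, let $\partial\Lambda$ be the set of edges with exactly one endpoint in $\Lambda$.

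**Definition 3.1 (Memory constant).** Set
$$
\rho(X)=\sup_{\Lambda}\ \sup_{\theta\in\mathbb R}\ \min_{p\in\partial\Lambda}|\theta+2p\cdot X|_*. \tag{3.1}
$$
Equivalently, $\rho(X)$ is the supremum over $\Lambda$ of the largest gap left on the circle $\mathbb R/\mathbb Z$ by the points $p\cdot X$, $p\in\partial\Lambda$.

Given $\theta$, write $H(p)=\theta+2p\cdot X$ for the height of a vertex or an edge. Let $\mathcal G_b$ be the graph on $\mathbb Z^q$ formed by the edges with $|H(p)|_*\le b$. If $b<\rho(X)$, then $\mathcal G_b$ has a finite component for some $\theta$. If $b>\rho(X)$, it has none for any $\theta$.

### 3.1. Hidden Profiles and Wave Recurrences

A nonzero continuous profile is *hidden at radius $a$* if its wave trace vanishes on $[-a,a]$. A *wave recurrence of radius $a$* is a finite identity
$$
w(\sigma)=\sum_\nu D_\nu w(\sigma-d_\nu),\qquad D_\nu\in\mathbb R^{q\times q},\quad 0<d_\nu\le2a, \tag{3.2}
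$$
valid for all $\sigma$ and all continuous profiles. Under (3.2), a trace that vanishes on $[-a,a]$ vanishes identically, as one sees by advancing in steps of length $\min d_\nu$. The next two lemmas show that $\rho(X)$ separates these two situations.

**Lemma 3.2 (Hidden profiles).** *Let $0<a<\rho(X)$. Every placement $X'$ near $X$ has a profile $f_{X'}$ hidden at radius $a$, and $f_{X'}\to f_X$ uniformly as $X'\to X$.*

*Proof.* Choose $b\in(a,\rho(X))$ and $\theta$ so that $\mathcal G_b$ has a finite component $\Lambda$. Then $|H(p)|_*>b$ on $\partial\Lambda$.

The heights of the vertices of $\Lambda$ are distinct modulo $2$. Indeed, if $H(m)\equiv H(m')$, translation by $m'-m$ preserves $\mathcal G_b$ and maps $\Lambda$ onto itself, which forces $m=m'$. After a small change of $\theta$ preserving the boundary inequalities, we also have $H(m)+H(m')\notin2\mathbb Z$ for all $m,m'\in\Lambda$.

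Let $\psi$ be continuous and antiperiodic, with $\psi(0)=1$ and support in $\{|z|_*\le\epsilon\}$, where $\epsilon<b-a$. Define
$$
F(z)=\sum_{m\in\Lambda}\psi(z-H(m)),\qquad f(z)=F(z)-F(-z).
$$
For small $\epsilon$ we have $f(H(m))=1$ on $\Lambda$, so $f\ne0$. Moreover, $2w_i(\sigma)=\Delta_i(\sigma)+\Delta_i(-\sigma)$, where
$$
\Delta_i(\sigma)=F(\sigma+x_i)-F(\sigma-x_i)=\sum_{m\in\Lambda}\Big[\psi\big(\sigma-H(m-\tfrac12e_i)\big)-\psi\big(\sigma-H(m+\tfrac12e_i)\big)\Big].
$$
Edges with both endpoints in $\Lambda$ cancel. The remaining terms vanish for $|\sigma|\le a$, since $|H(p)|_*>a+\epsilon$ on $\partial\Lambda$. These finitely many strict inequalities persist near $X$, so the same $\Lambda,\theta,\psi$ define $f_{X'}$. ∎

**Lemma 3.3 (Wave recurrences).** *Let $a>\rho(X)$. Every generic placement near $X$ has a wave recurrence of radius $a$. If $X$ is generic, then every placement near $X$ has one.*

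*Proof.* For $a\ge1$, use $w(\sigma)=-w(\sigma-2)$. Otherwise choose $\rho(X)<b<b'<a$ and fix a direction $i$.

For every $\theta$, the restriction of $\mathcal G_b$ to the box $\{1,\dots,L\}^q$ has at most $2qL^{q-1}$ components, because each component meets a face of the box. Consider the edges of the box in direction $i$ whose heights lie in $(b,b']+2\mathbb Z$. Averaged over $\theta\in[0,2]$, their number is $\frac12(b'-b)L^{q-1}(L-1)$. For large $L$ and some $\theta$, there are therefore more such edges than components.

Add these edges one at a time. One of them must close a simple cycle $\gamma$. For $p\in\gamma$, choose integers $n_p$ so that $\omega_p=H(p)-2n_p\in[-b,b']$. The added edges have $\omega_p>b$, and all other edges have $\omega_p\le b$.

Since $f$ is odd, an edge $p$ from $m$ to $m+e_l$ satisfies
$$
f(\sigma+H(m+e_l))-f(\sigma+H(m))=2w_l(\sigma+H(p)).
$$
Summing around $\gamma$ and using antiperiodicity gives
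$$
\sum_{p\in\gamma}\pm\, w_{l(p)}(\sigma+\omega_p)=0, \tag{3.3}
$$
where $l(p)$ is the direction of $p$. With $\theta,\gamma,n_p$ held fixed, this identity is valid for every placement $X'$.

For $X'$ near $X$, all shifts $\omega_p$ lie in $(-a,a)$, and the largest occurs only on edges in direction $i$. If $X'$ is generic, the shifts are distinct. If $X$ is generic, they are distinct for all nearby $X'$. In either case, solving (3.3) for the term with the largest shift gives row $i$ of (3.2). Repeat this for each $i$. ∎

### 3.2. Dependence on the Placement

**Theorem 3.4 (Optimal and nonoptimal placements).**

1. *The function $\rho$ is continuous on $[0,1]^q$. It satisfies $1/q\le\rho\le1$ and $\rho(X^{\rm mid})=1/q$.*
2. *If $X\in\frac2Q\mathbb Z^q$ for an integer $Q\geq1$, then $\rho(X)\in\frac1Q\mathbb Z$. For $q\ge2$, the set $\{\rho=1/q\}$ is closed and nowhere dense.*
3. *If $q\ge3$ and $x_1\le\dots\le x_q$, then*
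$$
\max\Big\{x_1,\,1-x_q,\,\max_i\frac{x_{i+1}-x_i}2\Big\}\le\rho(X)\le\max\Big\{x_3,\,1-x_{q-2},\,\max_i\frac{x_{i+3}-x_i}2\Big\}, \tag{3.4}
$$
*where the last term is omitted for $q=3$.*

*Proof.* (1) By Lemma 3.2, a visible placement with a wave recurrence of radius $a$ has $\rho\le a$. Also, $\rho$ is lower semicontinuous, being a supremum of continuous functions. Given $a>\rho(X)$, Lemma 3.3 yields $\rho\le a$ at all generic points of a neighborhood of $X$. Lower semicontinuity extends this bound to the whole neighborhood. Hence $\rho$ is continuous.

The bound $\rho\le1$ is immediate. If $\rho(X)<b\le1$, the restriction of $\mathcal G_b$ to the box has at most $2qL^{q-1}$ components. It thus has at least $L^q-2qL^{q-1}$ edges for every $\theta$. Its mean number of edges is $bqL^{q-1}(L-1)$, so $bq\ge1$. This proves $\rho\ge1/q$.

For $X^{\rm mid}$, formula (2.2) gives
$$
w_i(\sigma+1/q)+w_i(\sigma-1/q)=w_{i-1}(\sigma)+w_{i+1}(\sigma),\qquad w_0=-w_1,\quad w_{q+1}=w_q. \tag{3.5}
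$$
This is a wave recurrence of radius $1/q$.

(2) Since $2p\in\mathbb Z^q$, all points $p\cdot X$ lie in $\frac1Q\mathbb Z$, and so do the lengths of the gaps between them. If $q\nmid Q$, part (1) now gives
$$
\rho(X)\ge\lceil Q/q\rceil/Q>1/q. \tag{3.6}
$$
Such placements are dense when $q\ge2$. The conclusion follows by continuity.

(3) The lower bound comes from $\Lambda=\{0\}$. For the upper bound, continuity allows us to take $X$ generic. Let $a$ be the right side of (3.4). By Lemma 3.2, it suffices to show that a continuous profile $f$ is zero if it is odd about $x_i$ on each interval $I_i=[x_i-a,x_i+a]$. We use two observations.

First, if $f=0$ on $I_i$ and $|x_l-x_i|\le a$, then $f$ vanishes on half of $I_l$, and hence on all of it.

Second, if $x_{i+1}-x_{i-1}\le a$, then $f=0$ on $I_i$. To see this, compose reflections to find that $f|_{I_i}$ has the incommensurable periods $\alpha=2(x_i-x_{i-1})$ and $\alpha'=2(x_{i+1}-x_i)$, with $\alpha+\alpha'\le|I_i|$. On each subinterval of length $\alpha+\alpha'$, it is invariant under rotation by $\alpha$ and is therefore constant. This is the theorem of Fine and Wilf [6]. The constant is $f(x_i)=0$.

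Since $x_3\le a$, these observations give $f=0$ on $I_2$ and $I_1$. Suppose that $f=0$ on $I_i$. If $x_{i+1}-x_i\le a$, then $f=0$ on $I_{i+1}$. Otherwise $i\le q-3$ and $x_{i+3}-x_{i+1}<a$, so $f$ vanishes on $I_{i+2}$ and then on $I_{i+1}$. The intervals cover $[0,1]$, so $f=0$. ∎

**Corollary 3.5 (Random placements).** *For independent uniformly distributed sensors, $q\rho(X)/\log q\to\frac12$ in probability as $q\to\infty$.*

*Proof.* The largest spacing of $q$ uniform points is $(1+o(1))\log q/q$ in probability [4]. Three given consecutive spacings have sum greater than $z=(1+\epsilon)\log q/q$ with probability
$$
\mathbb P(\mathrm{Bin}(q,z)\le2)=O(q^{-1-\epsilon}\log^2q).
$$
The end terms in (3.4) are $O(1/q)$ in probability. A union bound and (3.4) finish the proof. ∎

## 4. Exact Delay Closure

Discretize (2.1) by central differences at the nodes $m/N$, $1\le m\le N$, with $U(0)=0$ and $U(N+1)=U(N-1)$. After odd and antiperiodic extension,
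$$
(A_hU)(m)=N^2\big(2U(m)-U(m-1)-U(m+1)\big),\qquad m\in\mathbb Z.
$$
Let $X_N$ be a placement on the grid, and let $B^TU\in\mathbb R^q$ collect the sensor values. As in [8, Section 5.1], take the backward Euler propagator $\widetilde\Phi=(I+\tau A_h)^{-1}$, with any $\tau>0$, and set $y_k=B^T\widetilde\Phi^kU_0$. Let $n_N$ be the least $n\geq1$ for which all solutions satisfy one closure
$$
y_{k+1}=\sum_{\ell=0}^{n-1}C_\ell y_{k-\ell},\qquad C_\ell\in\mathbb R^{q\times q}. \tag{4.1}
$$

**Theorem 4.1 (Order of the exact closure).** *Suppose that $X_N\to X$. If $X$ is visible, then $\liminf n_N/N\ge\rho(X)$. If $X$ is generic, then*
$$
\lim_{N\to\infty}n_N/N=\rho(X).
$$
*The limit also holds for $X_N=X^{\rm mid}$ along multiples $N$ of $2q$. Allowing a nonlinear right side in (4.1) does not change $n_N$.*

*Proof.* A closure of order $n$ exists exactly when $y_0=\dots=y_{n-1}=0$ implies $y\equiv0$. Necessity, also for nonlinear closures, follows by comparison with the zero solution. Conversely, the implication puts the rows of $B^T\widetilde\Phi^n$ in the span of the preceding rows, which gives (4.1).

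Set $V=\widetilde\Phi^{n-1}U_0$, so that $y_{n-1-\ell}=B^T(I+\tau A_h)^\ell V$. Since $A_h$ and $\widetilde\Phi$ generate the same matrix algebra, the implication becomes
$$
B^TA_h^\ell V=0\ \text{ for }0\leq\ell<n\quad\Longrightarrow\quad B^TA_h^\ell V=0\ \text{ for all }\ell\geq0. \tag{4.2}
$$
The Chebyshev polynomial $T_\ell$ satisfies
$$
\Big(T_\ell\big(I-\tfrac1{2N^2}A_h\big)V\Big)(m)=\tfrac12\big(V(m+\ell)+V(m-\ell)\big).
$$
Let $w$ be the wave trace of the piecewise linear interpolant of $V$. It is piecewise linear on the same grid. Thus (4.2) says that $w=0$ for $|\sigma|\le(n-1)/N$ forces $w\equiv0$.

If $X$ is generic and $a>\rho(X)$, Lemma 3.3 gives $n_N\le aN+2$ for large $N$. For midpoints, (3.5) gives $n_N\le N/q+1$.

Now let $X$ be visible and $0<a<\rho(X)$. Take for $V$ the grid values of the profile $f_{X_N}$ in Lemma 3.2. Its trace vanishes at grid times in $[-a,a]$. For large $N$ it does not vanish at all grid times, because the traces of $f_{X_N}$ converge uniformly to the nonzero continuous trace of $f_X$. Hence $n_N-1>aN$. ∎

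**Remark 4.2.** By (4.2), $n_N$ is independent of $\tau$. It is also the minimal order of the closed differential equation in [10, Theorem 3.2]. The proof uses the form of $\widetilde\Phi$, and we make no claim about the exact closure order of $e^{-\tau A_h}$.

## 5. Approximate Semigroup Closure

We return to (2.1). After $s\ge1$ burn-in steps, the sample times are $t_k=(s+k)\tau$, and a history of $r$ delays consists of the samples with $0\le k<r$. Define its *reach* $R$ and the first forecast time $T$ by
$$
R^2=8\sum_{k=0}^{r-1}t_k=4\tau r(r+2s-1),\qquad T=t_r.
$$
These satisfy
$$
\frac{R^2}{8r}\le T\le\frac{R^2}{4r}. \tag{5.1}
$$

### 5.1. Reach of a Delay History

The next two lemmas make precise the statement that the heat samples of one sensor see its wave trace on $[-R,R]$ and no farther.

**Lemma 5.1 (Localization).** *Let $R\le a<b$. For $r\ge r_0(a,b)$, every real $\kappa\in\operatorname{span}\{K_{t_k}:0\leq k<r\}$ satisfies*
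$$
\int_{|\sigma|>b}\kappa^2e^{|\sigma|}\,d\sigma\le e^{-cr}\int_{|\sigma|\le b}\kappa^2\,d\sigma.
$$

*Proof.* The function $Z(v)=\kappa(2\sqrt v)$ is a combination of the exponentials $e^{-v/t_k}$. Its Laplace transform $\widehat Z$ has at most simple poles, at the points $-1/t_k$. Hence
$$
\widehat Z(z)\prod_{k<r}\frac{1+t_kz}{1-t_kz}
$$
belongs to the Hardy space $H^2$ of the left half-plane and has modulus $|\widehat Z|$ on the imaginary axis. Its $L^2$ norm on the line $\operatorname{Re}z=-x$ is at most its norm on the axis. For $0<x<1/T$, we have on that line
$$
\left|\frac{1-t_kz}{1+t_kz}\right|\le\frac{1+t_kx}{1-t_kx}\le\exp\frac{2t_kx}{1-Tx}.
$$
Plancherel's theorem and the substitution $v=\sigma^2/4$ give
$$
\int_0^\infty\kappa^2e^{x\sigma^2/2}\sigma\,d\sigma\le\exp\Big(\frac{a^2x}{2(1-Tx)}\Big)\int_0^\infty\kappa^2\sigma\,d\sigma.
$$
Take $x=\epsilon r$. By (5.1), $Tx\le\epsilon a^2/4$. Fix $\epsilon>0$ so small that $a^2<b^2(1-\epsilon a^2/4)$. Then
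$$
\int_b^\infty\kappa^2e^{x(\sigma^2-b^2)/2}\sigma\,d\sigma\le e^{-cr}\int_0^\infty\kappa^2\sigma\,d\sigma.
$$
For large $r$, the part of the right side with $\sigma>b$ can be absorbed on the left. Also, $x(\sigma^2-b^2)/2\ge\sigma-b$ for $\sigma\geq b$ once $xb\ge1$. Decreasing $c$ gives the claim. ∎

**Lemma 5.2 (Approximation).** *Let $0<b<a\le R\le2$. For every $|\sigma|\le b$, there is a real $G\in\operatorname{span}\{e^{-t_k\lambda}:0\leq k<r\}$ such that*
$$
\sum_j\big|e^{-T\lambda_j}\cos\xi_j\sigma-G(\lambda_j)\big|^2\le Ce^{-cr}.
$$

*Proof.* Let $\mathcal B(z)=\prod_{k<r}(z-t_k)/(z+t_k)$. For $\operatorname{Re}t>0$, partial fractions show that $\mathcal B(t)\mathcal B(z)/(z+t)$ is the Laplace transform of a function
$$
E_t(\lambda)=e^{-t\lambda}-\sum_{k<r}\gamma_k(t)e^{-t_k\lambda},
$$
with $\gamma_k$ analytic in $t$. The derivative of $E_t$ in $\lambda$ has transform
$$
\mathcal B(t)\Big[\mathcal B(z)-1-\frac{t\,\mathcal B(z)}{z+t}\Big].
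$$
For real $\omega$, we have $|\mathcal B(i\omega)|=1$ and $|\mathcal B(i\omega)-1|\le\min\{2,1/|\omega|\}$, since $2\sum t_k\le1$. Plancherel's theorem yields
$$
\|E_t\|_{H^1(0,\infty)}\le CT^{-1/2}|\mathcal B(t)|\qquad\text{for }\operatorname{Re}t\ge T/2,\ |t|\le C. \tag{5.2}
$$

Next, put $\zeta=\sigma^2/(4z)$ and
$$
\chi(z)=\sum_{n\ge0}\frac{n!\,\sigma^{2n}}{(2n)!\,z^{n+1}}=\frac1z\Big(1+2\zeta\int_0^1e^{\zeta(1-v^2)}\,dv\Big).
$$
The residue of $\chi(z)e^{-z\lambda}$ at zero is $\cos(\sigma\sqrt\lambda)$, and
$$
|\chi(z)|\le|z|^{-1}(1+2|\zeta|)e^{\max\{0,\operatorname{Re}\zeta\}}.
$$
Choose $M\ge1$ with $b/M<a/(M+2)$. Let $\Gamma$ be the boundary of $\{|t-T|\le MT,\ \operatorname{Re}t\ge T/2\}$. For $t\in\Gamma$ and $z=t-T$,
$$
\log|\mathcal B(t)|\le-\sum_{k<r}\frac{2t_k\operatorname{Re}t}{|t+t_k|^2}\le-\frac{a^2\operatorname{Re}t}{4(M+2)^2T^2},\qquad
\max\{0,\operatorname{Re}\zeta\}\le\frac{b^2\operatorname{Re}t}{4M^2T^2}.
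$$
The second estimate uses $|z|=MT$ on the arc and $\operatorname{Re}z<0$ on the straight part. It follows that $|\chi(t-T)\mathcal B(t)|\le CT^{-2}e^{-c/T}$ on $\Gamma$. Define $G$ by
$$
e^{-T\lambda}\cos(\sigma\sqrt\lambda)-G(\lambda)=\frac1{2\pi i}\oint_\Gamma\chi(t-T)E_t(\lambda)\,dt.
$$
Then $G$ lies in the required span, and we may replace it by its real part. By (5.2) and $T\le1/r$, the difference has $H^1$ norm at most $Ce^{-cr}$. Apply the Sobolev inequality on the disjoint intervals $[\lambda_j,\lambda_j+1]$ and sum over $j$. ∎

### 5.2. Threshold for Autonomous Prediction

Write $y_i(t)=\langle b_i(t),f\rangle$, where $b_i(t)=\sum_je^{-t\lambda_j}\varphi_j(x_i)\varphi_j$. We allow each sensor to read a slightly different solution. For $0\le\delta\le1$, the readings are
$$
z_{i,k}=\langle b_i(t_k),f+\delta g_i\rangle,\qquad \|f\|^2+\sum_i\|g_i\|^2\le1. \tag{5.3}
$$
Taking $g_i$ proportional to $f$ describes an error in the gain of sensor $i$. A *predictor* is any map from the readings with $k<r$ to forecasts $\widehat y_{i,k}$, $k\ge r$. Its *error* is the supremum of $|\widehat y_{i,k}-y_i(t_k)|$ over $i$, $k\ge r$, and all data in (5.3).

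Let $v_{i,k}\in\mathcal H=L^2(0,1)^{q+1}$ represent the functional $(f,g_1,\dots,g_q)\mapsto z_{i,k}$, for any $k\geq0$. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{span}\{v_{i,k}:1\leq i\leq q,\ k<r\}$. The *least-squares closure* has coefficients determined by
$$
\Pi v_{i,r}=\sum_{\ell=0}^{r-1}\sum_{l=1}^q(C_\ell)_{il}\,v_{l,r-1-\ell}. \tag{5.4}
$$
It is run autonomously from the $r$ readings. This is the population version of the vector fit in [8, Section 5.2], with independent white-noise data $f,g_1,\dots,g_q$.

**Theorem 5.3 (Sharp prediction threshold).**

1. *Let $X$ be visible and $0<a<\rho(X)$. There are $c>0$ and $r_0$ such that every predictor has error at least $c$ whenever $R\le a$, $r\ge r_0$, and $\delta\ge e^{-cr}$.*
2. *Let $X$ be generic or equal to $X^{\rm mid}$, and let $a>\rho(X)$. If $a\le R\le2$ and $\delta>0$, the least-squares closure has all its characteristic roots in $(0,1)$. Its error is at most*
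$$
C\tau^{-1}\big(e^{-cr}+\delta r^{1/4}\big).
$$

*The constants depend only on $X$ and $a$.*

*Proof.* (1) Fix $b\in(a,\rho(X))$, so that $b<1$. Let $f$ be hidden at radius $b$, with $\|f\|=1$. We show that $f$ is almost orthogonal to each space $V_i=\operatorname{span}\{b_i(t_k):k<r\}$.

For $\beta=\sum_k\alpha_kb_i(t_k)$, set $\kappa=\sum_k\alpha_kK_{t_k}$. The trace of $f$ is bounded and vanishes on $[-b,b]$. By (2.3) and Lemma 5.1,
$$
|\langle\beta,f\rangle|\le Ce^{-cr}\|\kappa\|_{L^2(-b,b)}. \tag{5.5}
$$
The method of images gives
$$
\beta(z)=P(z-x_i)-P(z+x_i),\qquad P(z)=\sum_{n\in\mathbb Z}(-1)^n\kappa(z+2n).
$$
We take norms of antiperiodic functions over an interval of length $2$, so that $\|P(\cdot+2x_i)-P\|=\sqrt2\,\|\beta\|_{L^2(0,1)}$. Let $P_0$ be the antiperiodic function equal to $\kappa\mathbf 1_{[-b,b]}$ on $[-1,1]$. Lemma 5.1 and the Cauchy–Schwarz inequality give $\|P-P_0\|\le Ce^{-cr}\|P_0\|$. We claim that
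$$
\|P_0\|\le C\|P_0(\cdot+2x_i)-P_0\|. \tag{5.6}
$$
If $x_i$ is irrational, every orbit of the rotation by $2x_i$ enters the arc $\{|z|_*>b\}$ within a bounded number of steps. Since $P_0$ vanishes there, telescoping proves (5.6). If $x_i$ is rational, the numbers $|\sin\xi_jx_i|$ are periodic in $j$ and nonzero. Parseval's identity then proves (5.6).

For large $r$, these estimates give $\|\kappa\|_{L^2(-b,b)}=\|P_0\|\le C\|\beta\|$. By (5.5), the orthogonal projection $f_i$ of $f$ onto $V_i$ satisfies
$$
\|f_i\|\le Ce^{-c_1r} \tag{5.7}
$$
for some $c_1>0$. If $\delta\ge e^{-c_1r/2}$ and $r$ is large, then $g_i=-f_i/\delta$ has norm at most one. Both data sets $\pm(f,g_1,\dots,g_q)/\sqrt{q+1}$ are admissible, and all their readings with $k<r$ are zero.

By visibility, the observable $y_1$ of $f$ is bounded away from zero on some fixed interval of positive times. Since $\tau\le T\le1/(4r)$, this interval contains a forecast time when $r$ is large. A predictor gives the same forecast for both data sets, so its error is bounded below.

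(2) By Lemma 3.3 or (3.5), there is a wave recurrence of some radius $b<a$. Put $\eta=e^{-cr}+\delta r^{1/4}$ and
$$
W_i(\sigma)=\Big(\sum_je^{-T\lambda_j}\cos(\xi_j\sigma)\varphi_j(x_i)\varphi_j,\ 0,\dots,0\Big)\in\mathcal H.
$$
By (5.1), $(\sum_je^{-2T\lambda_j})^{1/2}\le Cr^{1/4}$. For $|\sigma|\le b$, take $G=\sum_k\alpha_ke^{-t_k\lambda}$ from Lemma 5.2 and compare $W_i(\sigma)$ with $\sum_k\alpha_kv_{i,k}$. The first components differ by at most $Ce^{-cr}$, and the remaining ones by at most $C\delta r^{1/4}$. Thus
$$
\operatorname{dist}(W_i(\sigma),\mathcal V)\le C\eta. \tag{5.8}
$$

Applying (3.2) to each profile $\varphi_j$ shows that $(W_i)$ satisfies the same recurrence. A bounded number of iterations extends (5.8) to $[-b,2-b]$, and antiperiodicity extends it to all real $\sigma$. Averaging against $K_{t-T}$, understood as a point mass when $t=T$, gives the same bound for $(b_i(t),0,\dots,0)$ for every $t\ge T$. Also,
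$$
\|v_{i,k}-(b_i(t_k),0,\dots,0)\|\le C\delta r^{1/4},\qquad k\ge r. \tag{5.9}
$$
Consequently $\|(I-\Pi)v_{i,k}\|\le C\eta$ for all $k\geq0$.

Let $\Phi$ be the time-$\tau$ heat semigroup acting on each component of $\mathcal H$, so that $v_{i,k}=\Phi^kv_{i,0}$. Set $\widehat v_{i,k}=(\Pi\Phi)^kv_{i,0}$. These vectors equal $v_{i,k}$ for $k<r$, and $\widehat v_{i,r}=\Pi v_{i,r}$. Applying powers of $\Pi\Phi$ to (5.4) shows that they represent the autonomous forecasts. The differences $d_k=\Pi v_{i,k}-\widehat v_{i,k}$ satisfy
$$
d_0=0,\qquad d_{k+1}=\Pi\Phi d_k+\Pi\Phi(I-\Pi)v_{i,k}.
$$
Since $\|\Phi\|=e^{-\tau\lambda_1}$, we obtain $\|d_k\|\le C\eta/\tau$. Together with (5.9), this proves the error bound.

Finally, $\delta>0$ and visibility make the vectors $v_{i,k}$, $k<r$, linearly independent, because a nonzero exponential sum cannot vanish at every $\lambda_j$. The characteristic roots are therefore the eigenvalues of the positive definite operator $\Pi\Phi|_{\mathcal V}$. They lie in $(0,e^{-\tau\lambda_1}]$. ∎

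**Corollary 5.4 (Number of delays).** *Let $X$ be generic or equal to $X^{\rm mid}$. Fix $s\geq1$ and take $\delta=\tau^2$. As $\tau\to0$, the least $r$ for which some predictor has error at most $\sqrt\tau$ is*
$$
r=\frac{\rho(X)+o(1)}{2\sqrt\tau}.
$$
*The least-squares closure attains this asymptotic count.*

*Proof.* If $2r\sqrt\tau$ tends to a limit in $(\rho(X),2)$, part (2) gives error $O(\tau^{7/8})$. If the limit lies in $(0,\rho(X))$, part (1) applies. It also excludes all shorter histories, since a predictor may ignore readings. ∎

**Remark 5.5 (Gain errors suffice for linear closures).** For linear predictors, part (1) holds even when the only perturbations are constant gains $1+\delta_i$ with $|\delta_i|\le\delta$. A forecast then has the form $\sum_i(1+\delta_i)\langle\beta_i,f\rangle$, with $\beta_i\in V_i$. If its error is at most $E$ for $\|f\|\le1$, comparing $\delta_i=\pm\delta$ gives $\|\beta_i\|\le E/\delta$. For the hidden profile, (5.7) yields $|y_1(t_k)|\le E(1+Ce^{-c_1r}/\delta)$. Hence $E\ge c$.

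**Remark 5.6 (Exact readings at midpoints).** For $X^{\rm mid}$, part (1) also holds with $\delta=0$. Let $\beta=\sum_i\beta_i$ with $\beta_i\in V_i$, and let $\kappa_i$ be the corresponding kernels, truncated to $[-b,b]$ with $b<1/q$. Extend the indices to $\mathbb Z$ by $x_i=(i-\frac12)/q$ and $\kappa_{1-i}=\kappa_{i+2q}=-\kappa_i$. By Lemma 5.1, up to an $L^2$ error of size $Ce^{-cr}\sum_{l=1}^q\|\kappa_l\|$,
$$
\beta(x_i+\sigma)=\kappa_i(\sigma)+\kappa_{i+1}(1/q-\sigma),\qquad 0<\sigma<1/q.
$$
Take the alternating sum of $2q$ consecutive identities, using $\sigma$ and $1/q-\sigma$ in turn. The right side telescopes to $2\kappa_i(\sigma)$, so $\sum_{l=1}^q\|\kappa_l\|\le C\|\beta\|$ for large $r$. By (5.5), the projection of the hidden profile onto $V_1+\dots+V_q$ is exponentially small. Subtracting it gives a profile whose exact readings vanish, and the proof ends as before.

## 6. Examples

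### 6.1. Evenly Spaced Sensors

Take $q\ge2$ and $x_i=2i/(2q+1)$. These sensors are evenly spaced, and each lies within $1/(2q)$ of its position in $X^{\rm mid}$. Nevertheless, (3.6) with $Q=2q+1$ gives
$$
\rho(X)\ge\frac3{2q+1}.
$$
This placement is not itself visible, but by continuity nearly the same bound holds at all nearby generic placements. For large $q$, they require at least about one and a half times the memory of the midpoint placement, in the sense of both Theorem 4.1 and Corollary 5.4.

### 6.2. A Sensor at the Neumann Boundary

Take $X=(x,1)$ with $0<x\le1$. Let $k\geq1$ be the least integer with $kx\ge\frac12$, and let $\Lambda=\{0,e_1,\dots,(k-1)e_1\}$. After a rotation of $\mathbb R/\mathbb Z$, the boundary points are $\pm kx/2$ together with points within $(k-1)x/2$ of $\frac12$. The gap around zero gives
$$
\rho(x,1)\ge\min\{kx,\,1-(k-1)x\}=\tfrac12+\operatorname{dist}\big(\tfrac12,x\mathbb Z\big).
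$$
The ideal value $\frac12$ is therefore possible only when $1/(2x)$ is an integer. At $x=\frac13$, every point of the interval is within $\frac13$ of a sensor, yet $\rho\ge\frac23$.

## 7. Summary

For the one-dimensional heat equation with constant diffusivity and generic sensors, a single constant $\rho(X)$ determines the asymptotic order of the exact backward Euler closure. It also determines the threshold for autonomous prediction under the sensor errors (5.3). Nonlinear models improve neither count. The saving from $q$ sensors is at most a factor $q$, and for $q\geq2$ it is strictly smaller at every generic placement outside a closed nowhere dense set.

Two questions remain open. We have not shown that the set $\{\rho=1/q\}$ has measure zero for $q\geq2$. Apart from midpoint placements, we have also not determined the threshold of Section 5 for perfectly exact readings, where a predictor may exploit exponentially small differences between sensors.
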